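\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\done}{\begin{flushright}$\square$\end{flushright}}

\begin{document}

\begin{center}
{\LARGE\bf On Better Markets and Greater Impatience\\[2mm]
in the Merton Problem without Commitment}

\vspace{8mm}
Claude. Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract.}
We study the wealth-proportional equilibrium policy of Ekeland and Pirvu for the finite horizon Merton problem with constant coefficients, constant relative risk aversion $\gamma$ and non-exponential discounting. Its value function is not a supremum, so it need not increase with the interest rate or the Sharpe ratio. We prove that it does, for every $\gamma$, when the discount rate is nonincreasing, and we bound the marginal gain from below by a Macaulay duration. Some such hypothesis is needed: for every $\gamma\neq1$ one can choose a market, a decreasing discount function and a horizon so that the investor would give up almost all her wealth to be barred from the stock. We also compare investors. Within the class of nonincreasing discount rates, the more impatient investor always has at least as high a consumption rate if and only if $\gamma\le1$. For $\gamma>1$ this fails by an arbitrary factor, already for mixtures of two exponentials. Within the class of nondecreasing discount rates, each of the two comparisons holds if and only if $\gamma\ge1$.

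\vspace{5mm}
\noindent{\bf Key words:} Merton problem, Equilibrium policies, Decreasing impatience, Comparative statics, Volterra equations

\begin{flushleft}
{\bf JEL classification:} G11, D15\\
{\bf Mathematics Subject Classification (2020):} 91G10, 45D05, 45M20
\end{flushleft}

\section{Introduction}

An investor who discounts at a non-constant rate and cannot commit plays a game against her later selves. Ekeland and Pirvu \cite{EP} attach a value function to this game, and for CRRA utility they reduce it to a scalar integral equation. We ask whether this function has the most elementary property of a value function: \emph{is the investor better off in a better market?}

With commitment the answer is yes, since she can always imitate what she would have done in the poorer market. Without commitment, a better market also changes the behaviour of her later selves, whose objectives differ from hers, and this has a first order effect on her welfare.

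The market enters the integral equation only through a parallel shift of the discount rate. Our question is therefore tied to one that \cite{EP} leaves for further research, the comparison of the policies produced by different discount functions. In its simplest form it reads: \emph{does a more impatient investor consume more?}

\medskip
{\bf Existing Research}
The notion of equilibrium comes from \cite{EL} and was brought to the Merton problem in \cite{EP0}. Existence results for general discount functions are in \cite{EP,EMP,Yong}, with extensions to stochastic volatility in \cite{MP} and to other utilities in \cite{Mb}. Several hyperbolic discount functions are compared numerically in \cite{EMP}. An equilibrium investor acts as if she used a weighted average of her discount rates. This idea appears in \cite{Barro,LM,MP}, and we use it in Lemma \ref{basic}.

The comparison theorems closest to ours concern sophistication. Salani\'e and Treich \cite{ST} show that the lack of self-control of later selves can raise current saving. Groneck, Ludwig and Zimper \cite{GLZ} compare a sophisticated and a naive agent with the same, arbitrary, discount function in discrete time, and find that the answer changes at logarithmic utility. See \cite{MN} for these two types of agent in the Merton problem. Here, in contrast, both investors are sophisticated, and the market or the discount function of all selves changes at once.

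Laibson \cite{L96} finds that in a stationary quasi-hyperbolic model the elasticity of intertemporal substitution is below $1/\gamma$ when $\gamma>1$. In \cite{L97} he shows that financial innovation can lower welfare by making an illiquid asset liquid. Our model has no illiquid asset, and only the returns change. We know of no earlier answer to either of our questions for general discount functions and $\gamma\ne1$.

\medskip
{\bf Our Contributions}
We work with the wealth-proportional equilibrium of \cite{EP}, with constant coefficients, a finite horizon, and the same CRRA utility for consumption and final wealth. The table gives the answers. ``Yes'' means for all markets, all horizons and all discount functions in the class. For $\gamma=1$ every answer is yes, by an explicit formula.

\begin{center}
\begin{tabular}{l|cc|cc}
 & \multicolumn{2}{c|}{A better market} & \multicolumn{2}{c}{More impatience}\\
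 & \multicolumn{2}{c|}{raises the value} & \multicolumn{2}{c}{raises consumption}\\
Discount rate & $\gamma<1$ & $\gamma>1$ & $\gamma<1$ & $\gamma>1$\\ \hline
nonincreasing & yes & yes & yes & no\\
nondecreasing & no & yes & no & yes\\
any positive rate & no & no & no & no
\end{tabular}
\end{center}

Each ``no'' is a reversal by an arbitrarily large factor, at a suitable horizon. The two questions have different answers in just one case: a nonincreasing rate with $\gamma>1$, which is the usual case in applications. There the natural kernel of the linearized equation has the wrong sign. We recover positivity by a factorization (Lemma \ref{key}), which is a non-convolution relative of Kaluza's lemma \cite{Kal} and of the positivity of resolvents of log-convex kernels \cite{Mil,GLS}. It also turns the envelope theorem into a sharp inequality, and it carries Laibson's elasticity inequality over to every finite horizon and every nonincreasing discount rate.

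\medskip
{\bf Organization of the paper}
Section 2 sets up the model and the two questions. Section 3 states the positive results and Section 4 the reversals. All proofs are collected in the Appendix.

\section{The problem formulation}

\subsection{The model description}

There is a savings account with rate $r>0$ and a stock with excess return $\mu\ge0$ and volatility $\sigma>0$. An investor who holds the amount $F_1$ in the stock and consumes the amount $F_2$ per unit of time has wealth
$$dX=(rX+\mu F_1-F_2)\,dt+\sigma F_1\,dW,$$
where $W$ is a Brownian motion.

\subsection{Utility and discount functions}

Let $U(x)=x^p/p$ with $p<1$, $p\neq0$, and put $\gamma=1-p$. Logarithmic utility is treated in Remark \ref{log}. A \emph{discount function} is a positive, integrable $C^1$ function $h$ on $[0,\infty)$ with $h(0)=1$. Its \emph{discount rate} is $\delta=-h'/h$. Hyperbolic discount functions and mixtures of exponentials have nonincreasing rates. Given the horizon $T$, the self at time $t$ evaluates a policy by
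$$\mathbb E\left[\int_t^T h(s-t)U(F_2(s,X(s)))\,ds+h(T-t)U(X(T))\,\Big|\,X(t)=x\right].$$

\subsection{The equilibrium policy}

A policy is an equilibrium if no self can gain, to first order in $\epsilon$, by deviating on $[t,t+\epsilon]$. Put
$$R=r+\frac{\mu^2}{2\gamma\sigma^2},\qquad K=pR,\qquad k(s)=h(s)e^{Ks}.$$
By \cite[Theorems 3.2 and 4.1]{EP} (see also \cite[Section 5]{EMP}), the equation
\begin{equation}\label{IE}
\lambda(t)=\int_t^T k(s-t)\lambda(s)^{-p/\gamma}e^{-p\int_t^s\lambda^{-1/\gamma}}\,ds+k(T-t)e^{-p\int_t^T\lambda^{-1/\gamma}}
\end{equation}
has a unique positive $C^1$ solution, and
$$F_1(t,x)=\frac{\mu x}{\gamma\sigma^2},\qquad F_2(t,x)=\lambda(t)^{-1/\gamma}x$$
is an equilibrium policy with value function $v(t,x)=\lambda(t)U(x)$. All our statements concern this equilibrium.

The solution depends on $t$ and $T$ only through the time to go $\tau=T-t$. We write
$$c(\tau)=\lambda(T-\tau)^{-1/\gamma},\qquad \Phi(\tau)=c(\tau)^{-\gamma/p},\qquad m(\tau)=\int_0^\tau e^{-\int_u^\tau c}\,du .$$
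Thus $c$ is the \emph{consumption rate}, that is, the ratio of consumption to wealth. Since $v(t,x)=U(\Phi(\tau)x)$, the factor $\Phi$ measures welfare in units of wealth. The time $t$ price of the wealth held at time $T-u$ is $x\exp(-\int_u^\tau c)$. Hence $m$ is the Macaulay duration of the stream made of consumption and final wealth.

\subsection{The objective}

The market enters \eqref{IE} only through $R$, which increases with the interest rate and with the Sharpe ratio. An investor barred from the stock has $R=r$. For a class of discount functions, we want to know whether the following hold.
\begin{itemize}
\item[(P1)] For every $h$ in the class and every $\tau>0$, $\Phi(\tau)$ is increasing in $R$.
\item[(P2)] If $h_1,h_2$ are in the class and $\delta_1\ge\delta_2$, then $c_1\ge c_2$ in every market.
\end{itemize}

\begin{remark}\label{log}
For $U=\log$ one has $1/c(\tau)=h(\tau)+\int_0^\tau h$ in every market \cite[Section 5.1]{EMP}, and expected log wealth grows at the rate $R-c$. So (P1) and (P2) hold for all discount functions.
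\end{remark}

\section{The Main Result}

\subsection{The value of a better market}

\begin{theorem}\label{main}
Suppose that $\delta$ is nonincreasing. Then for every $\gamma\ne1$ and $\tau>0$,
\begin{equation}\label{env}
\frac{\partial}{\partial R}\log\Phi(\tau)\ \ge\ m(\tau)\ >\ 0,
\end{equation}
so (P1) holds. The first inequality is an equality if and only if $\delta$ is constant on $[0,\tau]$.

Let $\psi(\tau)$ be the derivative with respect to $r$ of the drift of log consumption at time $T-\tau$. If $\delta$ is not constant on $[0,\tau]$, then $\psi(\tau)<1/\gamma$ when $\gamma>1$, and $\psi(\tau)>1/\gamma$ when $\gamma<1$.
\end{theorem}

The proof is in Appendix D.

For an exponential discounter, \eqref{env} is the envelope theorem: an extra unit of return is worth the duration of her expenditure. An investor with decreasing impatience gains strictly more than the duration of hers.

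\subsection{The comparison of discount functions}

\begin{theorem}\label{comp}
Consider two investors with the same $\gamma$ in the same market. Each of the following conditions implies $c_1\ge c_2$.
\begin{itemize}
\item[(i)] $\gamma<1$, the rates $\delta_1,\delta_2$ are nonincreasing, and $h_1\le h_2$.
\item[(ii)] $\gamma>1$, the rates $\delta_1,\delta_2$ are nondecreasing, and $h_1\le h_2$.
\item[(iii)] The rates $\delta_1,\delta_2$ are nonincreasing, and $\delta_1-\delta_2$ is nonnegative and nondecreasing.
\end{itemize}
Moreover, (P1) holds for nondecreasing rates when $\gamma>1$.
\end{theorem}

Since $\delta_1\ge\delta_2$ implies $h_1\le h_2$, parts (i) and (ii) contain (P2) for these classes. When $\gamma>1$, weaker forms of both properties hold with no condition on the shape of $\delta$.

\begin{theorem}\label{weak}
Let $\gamma>1$, and let the discount functions be arbitrary.
\begin{itemize}
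\item[(i)] If $h_1\le h_2$, then $\int_0^\tau c_1\ge\int_0^\tau c_2$ for all $\tau$. Hence, from the same initial wealth, investor 2 almost surely ends with at least as much as investor 1.
\item[(ii)] $|\partial_R\log\Phi(\tau)|\le\tau$ for all $\tau$.
\end{itemize}
\end{theorem}

Both theorems are proved in Appendix E.

\subsection{The linearized equation}

The proofs rest on three lemmas. Put $N(\tau)=\exp\int_0^\tau c$ and $G=cN$. After multiplication by $N(\tau)^p$, equation \eqref{IE} becomes
\begin{equation}\label{E}
G^{-\gamma}N=\Lambda,\qquad N(\tau)=1+\int_0^\tau G,\qquad \Lambda(\tau)=k(\tau)+\int_0^\tau k(\tau-u)G(u)^p\,du .
\end{equation}
Note that
$$c=G/N=G^p/\Lambda,\qquad c^{-\gamma}=\Lambda N^{-p}.$$
Let $\nu$ be the measure $G(u)^p\,du$ plus a unit mass at $0$. We use two probability measures on $[0,\tau]$. The first, $P_\tau$, is $G(u)\,du$ plus a unit mass at $0$, divided by $N(\tau)$. The second is
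$$Q_\tau(du)=k(\tau-u)\,\nu(du)/\Lambda(\tau).$$
They give the share of each future date in the budget and in the utility of the current self. We write
$$(Pf)(\tau)=\int f\,dP_\tau,\qquad (Qf)(\tau)=\int f\,dQ_\tau,\qquad Q(\tau,u)=Q_\tau([0,u]),$$
$$\kappa=-k'/k=\delta-K,\qquad \rho(\tau)=\int\kappa(\tau-u)\,Q_\tau(du).$$
In Section 4 we shall need \eqref{E} also for auxiliary kernels with $k(0)\ne1$.

\begin{lemma}\label{basic}
Let $k$ be positive and $C^1$ with $\beta=k(0)>p$, and put $b=\beta-p$. Then \eqref{E} has a unique positive continuous solution on $[0,\infty)$. It is $C^1$, $G(0)=c(0)=\beta^{-1/\gamma}$, and
\begin{equation}\label{ode}
\Lambda'/\Lambda=\beta c-\rho,\qquad \gamma G'/G=\rho+(1-\beta)c,\qquad \gamma c'/c=\rho-bc .
\end{equation}
\end{lemma}

The proof is in Appendix A.

\begin{lemma}\label{lin}
Let $k(0)=1$, let $\eta\in C^1$ with $\eta(0)=0$, and replace $k$ by $ke^{\alpha\eta}$. The solution is $C^1$ in $\alpha$. At any given $\alpha$ put
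$$z=-\partial_\alpha\log G,\qquad \xi=-\partial_\alpha\log c,\qquad E(\tau)=\int\eta(\tau-u)\,Q_\tau(du).$$
Then $z$ and $\xi$ are $C^1$ and vanish at $0$, and $z'=\xi'+c\xi=-\partial_\alpha(G'/G)$. With all quantities, including the kernel $k$, taken at this $\alpha$,
\begin{align}
\gamma z&=E+Pz-pQz,\qquad \xi=z-Pz,\label{L0}\\
\xi(\tau)&=\int_0^\tau Q(\tau,u)\,[\eta'(\tau-u)+pz'(u)]\,du,\label{L1}\\
\gamma\xi(\tau)&=E(\tau)+p\int_0^\tau H(\tau,u)\xi(u)\,du,\label{L2}
\end{align}
where
$$H(\tau,u)=\frac{c(u)}{\Lambda(\tau)}\int_{[0,u]}[k(\tau-s)-k(\tau-u)k(u-s)]\,\nu(ds).$$
\end{lemma}

The proof is in Appendix B.

If $\delta$ is nonincreasing then $H\ge0$. For $\gamma>1$ the feedback in \eqref{L2} is then negative, and the sign of $\xi$ cannot be read from it. The next lemma supplies another kernel, which enters with a positive sign for every $\gamma$.

\begin{lemma}\label{key}
Let $k(0)=1$ and let $\kappa$ be nonincreasing. There is a continuous function $J\ge0$ on $\{0\le s\le\tau\}$ such that
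\begin{equation}\label{fact}
\partial_\tau Q(\tau,u)+c(\tau)Q(\tau,u)=\int_u^\tau J(\tau,s)Q(s,u)\,ds,\qquad 0\le u\le\tau .
\end{equation}
If $\kappa$ is constant on $[0,\tau]$ then $J(\tau,\cdot)=0$. Otherwise $J(\tau,\tau)>0$.

Moreover, if $\eta$ in Lemma \ref{lin} is convex, then at $\alpha=0$
\begin{equation}\label{ineq}
\gamma\,[\xi'(\tau)+c(\tau)\xi(\tau)]\ \ge\ \eta'(0)+\int_0^\tau J(\tau,s)\xi(s)\,ds,
\end{equation}
with equality when $\eta$ is linear.
\end{lemma}

The proof is in Appendix C.

\section{Reversals}

We now show that the remaining entries of the table are negative. The examples use long horizons and extreme parameters, and they are not meant as calibrations.

\subsection{The case $\gamma>1$}

\begin{theorem}\label{rev1}
Let $\gamma>1$, $R>0$ and $M>1$. There are a horizon $T$ and discount functions $h_1,h_2$, each a convex combination of two decaying exponentials, such that
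$$\delta_1(s)>\delta_2(s)\quad\text{for all }s\ge0,\qquad\text{and}\qquad c_1(T)<c_2(T)/M .$$
\end{theorem}

The proof is in Appendix G.

So the monotonicity of $\delta_1-\delta_2$ cannot be dropped from Theorem \ref{comp}(iii). The mechanism is as follows. Impatient later selves run wealth down. When $\gamma>1$ and the horizon is long enough, the resulting poverty dominates the utility of the current self, however little weight she gives to distant dates, and she turns thrifty. The more impatient investor can reach this point at a shorter horizon.

\begin{theorem}\label{rev2}
Let $\gamma>1$, $0<R_1<R_2$ and $M>1$. There are a horizon $T$ and a discount function whose rate is positive, first nonincreasing and then nondecreasing, such that
$$\Phi(T;R_2)<\Phi(T;R_1)/M .$$
\end{theorem}

The proof is in Appendix H.

Take $R_1=r$, and let $R_2$ correspond to any stock with $\mu>0$. The investor then prefers wealth $x/M$ and no stock to wealth $x$ and access to the stock. In the poorer market her immediate successors are anxious about final wealth, and this restrains their present bias. The better market removes the restraint.

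Both proofs use a description of the switch to thrift. Fix $\gamma>1$, $\beta\in(0,1]$ and $A>B>0$, and put
$$b=\gamma-1+\beta,\qquad \theta=(\gamma-1)/b,\qquad \omega=\theta A-B .$$
For $0<\varepsilon<1$ let $\ell=\log(1/\varepsilon)$ and consider \eqref{E} with
\begin{equation}\label{two}
k(s)=\beta\,[(1-\varepsilon)e^{-As}+\varepsilon e^{-Bs}].
\end{equation}
Split $\Lambda=\Lambda_A+\Lambda_B$ according to the two terms of $k$, and put $w=\Lambda_B/\Lambda$. Then $\rho=A-(A-B)w$.

\begin{lemma}\label{switch}
Assume $\omega>0$ and let $\varepsilon\to0$.
\begin{itemize}
\item[(i)] If $T_\varepsilon\to\infty$ and $\limsup T_\varepsilon/\ell<1/\omega$, then $\sup_{[0,T_\varepsilon]}w\to0$ and $c(T_\varepsilon)\to A/b$.
\item[(ii)] The first time $T^*$ at which $w=1/\ell$ satisfies $T^*/\ell\to1/\omega$. On $[T^*,T^*+\sqrt\ell\,]$ the mean of $\rho$ is at most $B/\theta+o(1)$, and the mean of $c$ is at most $B/(\gamma-1)+o(1)$.
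\end{itemize}
\end{lemma}

The proof is in Appendix F.

\subsection{The case $\gamma<1$}

\begin{theorem}\label{rev3}
Let $\gamma<1$ and $R_1>0$. For every $R_2>R_1$ close enough to $R_1$, and every $M>1$, there are a horizon $T$ and a discount function with positive nondecreasing rate such that
$$\Phi(T;R_2)<\Phi(T;R_1)/M .$$
Property (P2) also fails by an arbitrarily large factor in the class of positive nondecreasing rates.
\end{theorem}

The proof is in Appendix I.

\section{Appendix}

We often use the following fact, which follows by iterating the inequality.
\begin{itemize}
\item[(V)] Let $f$, $f_0\ge0$ and $V\ge0$ be continuous. If $f(\tau)\ge f_0(\tau)+\int_0^\tau V(\tau,u)f(u)\,du$ for all $\tau$, then $f\ge f_0$.
\end{itemize}

\medskip
\noindent{\bf A\quad Proof of Lemma \ref{basic}}

Write \eqref{E} as $G=(N/\Lambda)^{1/\gamma}$. With the past of $G$ held fixed, the right side is a contraction in the supremum norm on a short interval, near the current value of $G$. This gives local existence and uniqueness, and continuation as long as $G$ stays in a compact subset of $(0,\infty)$.

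The functions $N$ and $\Lambda$ are $C^1$, hence so is $G$. Differentiating $\Lambda$ gives $\Lambda'=\beta G^p-\rho\Lambda$, which is the first identity of \eqref{ode}. The other two follow from $\gamma G'/G=c-\Lambda'/\Lambda$ and $c'/c=G'/G-c$.

Since $\rho(\tau)$ is an average of values of $\kappa$ on $[0,\tau]$, it is bounded on bounded intervals. As $b>0$, the third identity keeps $c$ bounded above and away from $0$ there. The same then holds for $G=cN$, so the solution is global.
\done

\noindent{\bf B\quad Proof of Lemma \ref{lin}}

Regard $\gamma\log G-\log N+\log\Lambda=0$ as an equation for $\log G\in C[0,T]$. Its left side is a $C^1$ function of $(\alpha,\log G)$. Its derivative in $\log G$ is $\gamma$ times the identity plus a Volterra operator with bounded kernel, so it is invertible. By the implicit function theorem and uniqueness, $\alpha\mapsto\log G$ is $C^1$ with values in $C[0,T]$. So is $\alpha\mapsto\rho$. Since $\gamma\log G(\tau)=\int_0^\tau\rho$, the function $z$ is $C^1$, with $z(0)=0$ and $z'=-\partial_\alpha(G'/G)$.

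Because $z(0)=0$, the atoms do not contribute to $Pz$ and $Qz$, and
$$\partial_\alpha\log N=-Pz,\qquad \partial_\alpha\log\Lambda=E-pQz .$$
This gives \eqref{L0}. Also $(Pz)'=c(z-Pz)=c\xi$, so $z'=\xi'+c\xi$.

From \eqref{L0} we get $\xi=E+p(z-Qz)$. By Fubini's theorem,
$$E(\tau)=\int_0^\tau Q(\tau,u)\eta'(\tau-u)\,du,\qquad (z-Qz)(\tau)=\int_0^\tau Q(\tau,u)z'(u)\,du ,$$
which proves \eqref{L1}. Now insert $z'=\xi'+c\xi$ and integrate by parts, using $Q(\tau,\tau)=1$ and $\xi(0)=0$. This gives \eqref{L2} with the kernel $c(u)Q(\tau,u)-\partial_uQ(\tau,u)$. That kernel equals $H$, because $\partial_uQ(\tau,u)=k(\tau-u)c(u)\Lambda(u)/\Lambda(\tau)$.
\done

\noindent{\bf C\quad Proof of Lemma \ref{key}}

For $u\le\tau$ put
$$\Lambda(\tau,u)=\int_{[0,u]}k(\tau-s)\,\nu(ds),\qquad \rho(\tau,u)=-\partial_\tau\log\Lambda(\tau,u).$$
Then $Q(\tau,u)=\Lambda(\tau,u)/\Lambda(\tau)$ and $\rho(\tau,\tau)=\rho(\tau)$. By \eqref{ode},
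\begin{equation}\label{c1}
\partial_\tau Q(\tau,u)+c(\tau)Q(\tau,u)=[\rho(\tau)-\rho(\tau,u)]\,Q(\tau,u).
\end{equation}
The number $\rho(\tau,u)$ is an average of $\kappa(\tau-s)$ over $s\in[0,u]$, and $\kappa$ is nonincreasing. Therefore
\begin{equation}\label{c2}
\partial_u\rho(\tau,u)=\frac{k(\tau-u)G(u)^p}{\Lambda(\tau,u)}\,[\kappa(\tau-u)-\rho(\tau,u)]\ \ge\ 0 .
\end{equation}
Fix $\tau$, and for $u\le s\le\tau$ put
$$S(s,u)=\frac{\Lambda(s,u)}{\Lambda(\tau,u)}=\exp\int_s^\tau\rho(t,u)\,dt .$$
By \eqref{c2}, $\partial_uS$ is continuous and nonnegative. Let $j$ solve the backward Volterra equation
$$S(u,u)j(u)=\partial_u\rho(\tau,u)+\int_u^\tau j(s)\,\partial_uS(s,u)\,ds .$$
Its Neumann series has nonnegative terms and converges locally uniformly in $(\tau,u)$. So $j$ is nonnegative and jointly continuous.

The equation says that $u\mapsto\rho(\tau,u)+\int_u^\tau j(s)S(s,u)\,ds$ is constant. Hence
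$$\rho(\tau)-\rho(\tau,u)=\int_u^\tau j(s)S(s,u)\,ds .$$
Multiply by $Q(\tau,u)$ and use $Q(\tau,u)S(s,u)=Q(s,u)\Lambda(s)/\Lambda(\tau)$. In view of \eqref{c1}, this is \eqref{fact} with $J(\tau,s)=j(s)\Lambda(s)/\Lambda(\tau)$.

If $\kappa$ is constant on $[0,\tau]$, then $j=0$. Otherwise $\kappa(\tau)<\kappa(0)$. Since $Q_\tau$ has an atom at $0$, we then have $J(\tau,\tau)=c(\tau)[\kappa(0)-\rho(\tau)]>0$.

To prove \eqref{ineq}, fix $\tau>0$ and put
$$\Xi(s)=\int_0^sQ(s,u)\,[\eta'(\tau-u)+pz'(u)]\,du,\qquad 0\le s\le\tau .$$
Since $\eta'$ is nondecreasing, \eqref{L1} gives $\Xi\ge\xi$ on $[0,\tau]$, with equality at $\tau$. Hence $\xi'(\tau)\ge\Xi'(\tau)$. By \eqref{fact} and Fubini's theorem,
$$z'(\tau)\ \ge\ \Xi'(\tau)+c(\tau)\Xi(\tau)=\eta'(0)+pz'(\tau)+\int_0^\tau J(\tau,s)\Xi(s)\,ds .$$
As $J\ge0$, $\Xi\ge\xi$ and $1-p=\gamma$, this gives \eqref{ineq}. If $\eta$ is linear then $\Xi=\xi$, and equality holds throughout.
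\done

\noindent{\bf D\quad Proof of Theorem \ref{main}}

Let $\eta$ be convex and nondecreasing. Multiply \eqref{ineq} by $N$ and integrate:
\begin{equation}\label{d1}
\gamma\xi(\tau)\ \ge\ \eta'(0)m(\tau)+\int_0^\tau\frac{N(s)}{N(\tau)}\int_0^sJ(s,u)\xi(u)\,du\,ds .
\end{equation}
By (V),
\begin{equation}\label{d2}
\gamma\xi\ \ge\ \eta'(0)\,m\ \ge\ 0 .
\end{equation}
A change of $K$ corresponds to $\eta(s)=s$. Since $K=pR$ and $\log\Phi=-(\gamma/p)\log c$, for this $\eta$ and any discount function we have
\begin{equation}\label{d3}
\partial_R\log\Phi=\gamma\xi .
\end{equation}
So \eqref{d2} gives \eqref{env}. For this $\eta$, \eqref{d1} is an equality and $\xi>0$ on $(0,\infty)$. By Lemma \ref{key} and the continuity of $J$, the double integral vanishes exactly when $\delta$ is constant on $[0,\tau]$.

Consumption at time $t$ is $c(T-t)X(t)$. Its logarithm has drift
$$r+\frac{\mu^2}{\gamma\sigma^2}-\frac{\mu^2}{2\gamma^2\sigma^2}-\frac{G'(\tau)}{G(\tau)} ,$$
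so $\psi=1+pz'$. If $\delta$ is not constant on $[0,\tau]$, then \eqref{ineq} gives $z'(\tau)>1/\gamma$. Hence $\psi(\tau)-1/\gamma=p\,(z'(\tau)-1/\gamma)$ has the sign of $p$.
\done

\noindent{\bf E\quad Proof of Theorems \ref{comp} and \ref{weak}}

Take $\eta=\log(h_2/h_1)$ and $h_1e^{\alpha\eta}$, $0\le\alpha\le1$, as a path from $h_1$ to $h_2$. The rate along the path is $(1-\alpha)\delta_1+\alpha\delta_2$, so it inherits the monotonicity of $\delta_1$ and $\delta_2$. For Theorem \ref{comp} it suffices to show that $\xi\ge0$ at each $\alpha$.

We have $k(s+t)\ge k(s)k(t)$ if the rate is nonincreasing, and the opposite inequality if it is nondecreasing. So $pH\ge0$ in cases (i) and (ii). Also $E\ge0$, because $\eta\ge0$. By \eqref{L2} and (V), $\gamma\xi\ge E\ge0$. The same argument with $\eta(s)=s$, together with \eqref{d3}, gives the last assertion of the theorem. In case (iii), $\eta'=\delta_1-\delta_2$ is nonnegative and nondecreasing, and \eqref{d2} applies.

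We turn to Theorem \ref{weak}. Equation \eqref{L0} reads
$$\gamma z=E+Pz+(\gamma-1)Qz .$$
On functions vanishing at $0$, $P$ and $Q$ are Volterra operators with nonnegative continuous kernels. If $\eta\ge0$, then (V) gives $z\ge0$, so $\partial_\alpha\log N=-Pz\le0$. This proves (i), since final wealth is $1/N(T)$ times a positive random variable that does not depend on $h$.

For (ii) take $\eta(s)=s$ and $\bar z(\tau)=\tau/(\gamma-1)$. Then
$$E+P\bar z+(\gamma-1)Q\bar z=\tau+P\bar z\le\gamma\bar z .$$
Applying (V) to $\bar z-z$ gives $0\le z\le\bar z$. By \eqref{L0},
$$\gamma\xi=[E+(\gamma-1)Qz]-(\gamma-1)Pz ,$$
which is a difference of two numbers in $[0,\tau]$. Now use \eqref{d3}.
\done

\noindent{\bf F\quad Proof of Lemma \ref{switch}}

Constants $C$ do not depend on $\varepsilon$. By \eqref{ode},
\begin{equation}\label{f1}
\gamma\,(1/c)'=b-\rho/c,\qquad B\le\rho\le A .
\end{equation}
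So $1/C\le c\le C$ on $[0,\infty)$. From $\Lambda_B'=-B\Lambda_B+\beta\varepsilon G^p$ and \eqref{ode},
$$w'=\beta\varepsilon c+(\rho-B-\beta c)w,\qquad w(0)=\varepsilon .$$
Put $y=wc^{-\beta\gamma/b}$, so that $w/C\le y\le Cw$. Since $bc=\rho-\gamma c'/c$ and $\theta=1-\beta/b$,
\begin{equation}\label{f2}
y'=\beta\varepsilon c^{1-\beta\gamma/b}+(\theta\rho-B)y .
\end{equation}

(i) As $\theta\rho-B\le\omega$, we obtain $w(\tau)\le C\varepsilon e^{\omega\tau}$. Thus $w\to0$ and $\rho\to A$ uniformly on $[0,T_\varepsilon]$. Then \eqref{f1} gives $c(T_\varepsilon)\to A/b$.

(ii) The same bound gives $\liminf T^*/\ell\ge1/\omega$. Before $T^*$ we have $\theta\rho-B\ge\omega-C/\ell$, so $w(\tau)\ge C^{-1}\varepsilon e^{(\omega-C/\ell)\tau}$. Hence $T^*$ is finite and $\limsup T^*/\ell\le1/\omega$.

By \eqref{f2}, $(\log y)'\ge\theta\rho-B$. Since $y\le C$ and $y(T^*)\ge1/(C\ell)$,
$$\int_{T^*}^{T^*+\sqrt\ell}(\theta\rho-B)\le\log(C\ell)=o(\sqrt\ell\,).$$
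This is the claim for $\rho$. The claim for $c$ follows from $bc=\rho-\gamma c'/c$, the bounds on $c$, and $\theta b=\gamma-1$.
\done

\noindent{\bf G\quad Proof of Theorem \ref{rev1}}

We use two kernels \eqref{two} with $\beta=1$, so that $b=\gamma$ and $\theta=1-1/\gamma$. Put $B_2=|K|+1$ and $B_1=B_2+1$. Choose $A_2$ with
$$\theta A_2>B_2,\qquad A_2/\gamma>MB_1/(\gamma-1).$$
Write $t_i=(A_i-B_i)/(\theta A_i-B_i)$. Then $t_2>1/\theta$, while $t_1\to1/\theta$ as $A_1\to\infty$. Fix $A_1>2A_2$ so large that $\theta A_1>B_1$ and $t_1<t_2$. Then fix $\chi>1$ with $\chi t_1<t_2$.

For large $L$ put $L_1=\chi L$ and $L_2=L$, and define $\varepsilon_i$ by $\varepsilon_i/(1-\varepsilon_i)=e^{-(A_i-B_i)L_i}$. The function $h_i(s)=k_i(s)e^{-Ks}$ is a convex combination of two decaying exponentials. Its rate is $\kappa_i+K$, where
$$\kappa_i(s)=B_i+\frac{A_i-B_i}{1+e^{(A_i-B_i)(s-L_i)}} .$$
For $s\le L_1$ we have $\kappa_1>A_1/2>A_2>\kappa_2$. For $s\ge L_1$ and $L$ large we have $\kappa_2<B_2+1<\kappa_1$. So $\delta_1>\delta_2$ everywhere.

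As $L\to\infty$, $\ell_i/\omega_i\sim t_iL_i$. By Lemma \ref{switch}(ii) we can choose $T=T(L)$ with $T/L\to\chi t_1$ and $c_1(T)\le B_1/(\gamma-1)+o(1)$. Since $\chi t_1<t_2$, Lemma \ref{switch}(i) gives $c_2(T)\to A_2/\gamma$. The choice of $A_2$ ends the proof.
\done

\noindent{\bf H\quad Proof of Theorem \ref{rev2}}

Put $K_i=pR_i$ and $\Delta=K_1-K_2>0$. Take
$$0<\beta<1,\qquad B>\max\{|K_1|,\Delta\},\qquad A=2\gamma B/(\gamma-1).$$
Let $k_1$ be the kernel \eqref{two}, and let $k_2(s)=k_1(s)e^{-\Delta s}$. The latter has the same form, with rates $A+\Delta$ and $B+\Delta$. Since $1-1/\gamma<\theta<1$,
$$\omega_1>B,\qquad 0<\omega_2=\omega_1-(1-\theta)\Delta<\omega_1 .$$
By Lemma \ref{switch}(ii) for $k_1$, choose $T\in[T^*,T^*+\sqrt\ell\,]$ with $\rho_1(T)\le B/\theta+o(1)$. Define
$$\tilde\lambda_i=[\Lambda_i(T)-k_i(T)]\,N_i(T)^{-p}=c_i(T)^{-\gamma}\left(1-\frac{k_i(T)}{\Lambda_i(T)}\right).$$
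We first show that $\tilde\lambda_1/\tilde\lambda_2$ can be made arbitrarily small. Then we obtain $\tilde\lambda_i$ as a limit of values $\lambda_i(0)$ for true discount functions.

\smallskip
\emph{Step 1: the better market.} We have $T/\ell\to1/\omega_1<1/\omega_2$. By Lemma \ref{switch}(i), $c_2(T)\to(A+\Delta)/b$ and $w_2(T)\to0$. The logarithmic derivative of the first component of $\Lambda_2$ is at least $-(A+\Delta)+\beta(1-\varepsilon)c_2$. Dividing each term of $k_2$ by $\Lambda_2$ therefore gives
$$\frac{k_2(T)}{\Lambda_2(T)}\le\exp\Big(-\beta(1-\varepsilon)\int_0^Tc_2\Big)+w_2(T)\longrightarrow0 .$$
Hence $\tilde\lambda_2\to(b/(A+\Delta))^\gamma$.

\smallskip
\emph{Step 2: the poorer market.} By \eqref{f1}, $\limsup1/c_1(T)\le b/B$. Also
$$(A-B)(1-w_1(T))=\rho_1(T)-B\le\frac{\beta B}{\gamma-1}+o(1),$$
so $1-w_1(T)\le\beta+o(1)$. The second component of $\Lambda_1(T)$ equals $\beta\varepsilon e^{-BT}(1+I)$, where $I=\int_0^Te^{Bu}G_1(u)^p\,du$. Thus
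$$\frac{k_1(T)}{\Lambda_1(T)}\ge\frac{w_1(T)}{1+I}\ge w_1(T)-I .$$
By Lemma \ref{basic}, $G_1(0)^p\le1$ and $(\log G_1^p)'\le-(\gamma-1)\rho_1/\gamma<0$. On $[0,T^*]$ we have $(\gamma-1)\rho_1/\gamma\ge2B-C/\ell$. Hence
$$I\le\frac1{B-C/\ell}+\sqrt\ell\,e^{B\sqrt\ell-(B-C/\ell)T^*}\longrightarrow\frac1B .$$
Combining the two steps,
$$\limsup_{\varepsilon\to0}\frac{\tilde\lambda_1}{\tilde\lambda_2}\le\Big(\frac{A+\Delta}B\Big)^\gamma\Big(\beta+\frac1B\Big)\le\Big(\frac{2\gamma}{\gamma-1}+1\Big)^\gamma\Big(\beta+\frac1B\Big).$$
Fix $\beta$ small and $B$ large, and then $\varepsilon$ small, so that $\tilde\lambda_1/\tilde\lambda_2<M^{1-\gamma}$. This also fixes $T$.

\smallskip
\emph{Step 3: true discount functions.} The function $\kappa_1=-k_1'/k_1$ is decreasing and larger than $B$. For large $n$ choose a continuous function $\kappa^n$ such that:
\begin{itemize}
\item $\kappa^n=\kappa_1$ on $[1/n,T-1/n]$;
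\item $\kappa^n$ is nonincreasing on $[0,1/n]$, and $\int_0^{1/n}(\kappa^n-\kappa_1)=\log(1/\beta)$;
\item $\kappa^n$ is nondecreasing on $[T-1/n,\infty)$, and $\int_{T-1/n}^T\kappa^n\ge n$.
\end{itemize}
Let $h^n$ be the discount function with rate $\kappa^n+K_1\ge B-|K_1|>0$. This rate has the required shape. The kernel $k_i^n(s)=h^n(s)e^{K_is}$ decreases from $1$, equals $k_i$ on $[1/n,T-1/n]$, and satisfies $k_i^n(T)\to0$.

Drop the index $i$, and let $G_n,N_n,\Lambda_n$ solve \eqref{E} for $k^n$. Constants now do not depend on $n$. By \eqref{ode}, $G_n\ge1$, so $\Lambda_n\le1+T$ on $[0,T]$. On $[0,T-1/n]$ we have $\Lambda_n\ge k^n\ge k(T)$. So $N_n'\le CN_n^{1/\gamma}\le CN_n$, and $G_n\le C$ there. For $\tau\in[T-1/n,T]$ it follows that
$$\Lambda_n(\tau)\ge\int_{T/3}^{T/2}k^n(\tau-u)G_n(u)^p\,du\ge1/C .$$
Thus $G_n$, $N_n$ and $\Lambda_n$ lie in $[1/C,C]$ on all of $[0,T]$. Subtracting the equations for $G_n$ and $G$ gives
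$$|G_n-G|(\tau)\le C\Big(|k^n-k|(\tau)+\|k^n-k\|_{L^1(0,T)}+\int_0^\tau|G_n-G|\Big).$$
After one integration, Gronwall's lemma shows that $G_n\to G$ in $L^1(0,T)$. Hence $N_n(T)\to N(T)$ and $\Lambda_n(T)\to\Lambda(T)-k(T)$.

So the value $\lambda(0)$ for $h^n$ in market $i$ tends to $\tilde\lambda_i$, and
$$\frac{\Phi(T;R_2)}{\Phi(T;R_1)}\longrightarrow\Big(\frac{\tilde\lambda_1}{\tilde\lambda_2}\Big)^{1/(\gamma-1)}<\frac1M .$$
\done

\noindent{\bf I\quad Proof of Theorem \ref{rev3}}

Put $q=p/\gamma>0$, so that $1+q=1/\gamma$. For $a,\bar a>0$ let
$$\varphi(s)=\min\{as,\ a-\bar a(s-1)\},\qquad s_*=1+p\,(a+\bar a)/\bar a .$$
Call the pair $(a,\bar a)$ \emph{good} if
$$\bar a<qa,\qquad q(s_*-1)>1,\qquad \varphi(s_*+1)=\gamma a-(1+p)\bar a>0 .$$
These conditions are open, and they hold when $\bar a/a$ is small. They imply that $s_*>2$ and that $\varphi>0$ on $(0,s_*+1]$.

\smallskip
\emph{Step 1: an inequality.} For a good pair,
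\begin{equation}\label{i1}
\varphi(s-u)-q\varphi(u)\le\varphi(s)\qquad(0\le u\le s\le s_*),
\end{equation}
with equality at $s=s_*$, $u=s_*-1$.

This is clear for $s\le1$. For $s>1$ the left side is piecewise linear in $u$, so it is enough to check $u\in\{0,s,1,s-1\}$. The first two cases are immediate. For $u=1$ use $\varphi(s-1)\le\varphi(s)+\bar a$ and $\bar a<qa$. For $u=s-1$ the claim is $q\varphi(u)-\bar au\ge0$. This concave function of $u$ vanishes at $0$ and at $s_*-1$, which proves both the inequality and the case of equality.

\smallskip
\emph{Step 2: bounds on the solution.} For a good pair and large $L$, let $k(0)=1$ and let $\kappa=-k'/k$ equal $-a$ on $[0,L-1]$, equal $\bar a$ on $[L+1,\infty)$, and be affine in between. Then $\log k(s)=L\varphi(s/L)+O(1)$. Constants below do not depend on $L$.

On $[0,L-1]$, \eqref{ode} gives $G(\tau)=e^{-a\tau/\gamma}$, so $N\le1+\gamma/a$. On $[L-1,(s_*+1)L]$ we have $\Lambda\ge k\ge e^{L/C}$. By \eqref{E}, $(N^{-q})'=-q\Lambda^{-1/\gamma}$, so $N^{-q}$ changes by $o(1)$ over this interval. Hence
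\begin{equation}\label{i2}
1\le N\le C\quad\text{and}\quad\Lambda^{-q}\le G^p\le C\Lambda^{-q}\qquad\text{on }[0,(s_*+1)L].
\end{equation}
In particular $G^p\le Ck^{-q}$. Inserting this in the definition of $\Lambda$ and using \eqref{i1} gives
\begin{equation}\label{i3}
\Lambda(\tau)\le CL\,k(\tau)\qquad\text{for }\tau\le s_*L .
\end{equation}

\smallskip
\emph{Step 3: the two markets.} Fix a good pair with $a<K_1=pR_1$, and put $\Delta=p(R_2-R_1)$. If $R_2$ is close enough to $R_1$, then $(a+\Delta,\bar a-\Delta)$ is also good, $a+\Delta<K_1$, and the values $s_1,s_2$ of $s_*$ for the two pairs satisfy $s_1<s_2<s_1+1$.

Let $h(s)=k(s)e^{-K_1s}$, with $k$ built from the first pair. Its rate $\kappa+K_1$ is positive and nondecreasing. In market $i$ its kernel is the one built from the $i$-th pair, and $\varphi_2(s)=\varphi_1(s)+\Delta s$.

Take $T=s_2L$. By \eqref{i3} and the case of equality in \eqref{i1},
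$$\Lambda_2(T)\le CL\exp\big(L[\varphi_2(1)-q\varphi_2(s_2-1)]\big).$$
In the integral defining $\Lambda_1(T)$, keep only $u\in[T-L-1,T-L]\subset[0,s_1L]$. By \eqref{i2} and \eqref{i3},
$$\Lambda_1(T)\ge C^{-1}L^{-q}\exp\big(L[\varphi_1(1)-q\varphi_1(s_2-1)]\big).$$
Both $N_1(T)$ and $N_2(T)$ lie in $[1,C]$ by \eqref{i2}. Since $q(s_2-1)>1$,
$$\Big(\frac{\Phi(T;R_2)}{\Phi(T;R_1)}\Big)^p=\Big(\frac{c_1(T)}{c_2(T)}\Big)^\gamma\le CL^{1+q}\,e^{-L\Delta[q(s_2-1)-1]}\longrightarrow0\qquad(L\to\infty).$$
This proves the first assertion.

Finally, $c_2$ is also the consumption rate in market 1 of the investor with discount function $h(s)e^{\Delta s}$. Her rate $\delta-\Delta$ is positive, nondecreasing and smaller than $\delta$, and yet $c_2(T)/c_1(T)\to\infty$. This proves the second assertion.
\done

\end{document}
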